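# Optimal cost of smoothing without transition densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward sampling makes the conditional particle filter effective for long time series, but it requires transition densities. When the transitions can only be simulated, the standard guarantees for drawing a smoothing trajectory are quadratic in the time horizon $T$. We determine the optimal cost of this problem over all adaptive algorithms. For strongly mixing models with density ratio $\tau$ and bounded look-ahead functions, sampling within total variation distance $\varepsilon$ takes
$$\Theta\big(T\min\{T,\ \tau\log(e+T/(\tau\varepsilon))\}\big)$$
simulator calls. For fixed $\tau$ and $\varepsilon$, the $T\log T$ cost known for backward sampling can therefore be attained without densities. The logarithm cannot be removed: with $o(T\log T)$ calls, the worst-case total variation error tends to one. This holds for transitions arbitrarily close to independent sampling, with common random numbers, and with observations generated by the model. We also determine the optimal cost for time marginals and for general rates of forgetting.

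## 1. Introduction

The conditional particle filter (CPF) of Andrieu et al. (2010) samples the latent trajectory of a hidden Markov model (HMM) by simulating transitions and evaluating observation densities. Over a horizon $T$ it is stable with order $T$ particles (Lindsten et al., 2015; Andrieu et al., 2018), so an iteration costs order $T^2$. Lee, Singh and Vihola (2020) proved that with backward sampling (Whiteley, 2010) a fixed number of particles suffices under strong mixing. Karjalainen et al. (2023) then showed that this algorithm reaches total variation error $\varepsilon$ at cost $O(T\log(T/\varepsilon))$. Backward sampling evaluates transition densities, as does the blocked sampler of Singh et al. (2017).

Lee, Singh and Vihola also analysed coupled filters without backward sampling, because many models can only be simulated, and obtained much weaker guarantees for them. This contrast raises a question that is independent of any particular algorithm: what does smoothing cost when only a simulator is available? The perfect sampler of Lee, Doucet and Łatuszyński (2014) has cost $O(T^2)$. The guarantees of Rohatgi et al. (2025) and Golowich et al. (2026), which do not assume mixing, are also at least quadratic. Dau and Chopin (2023) obtain stable smoothers without densities, but they need a coupling under which transitions from different states can meet.

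We answer the question up to constant factors, simultaneously in the horizon, the accuracy and the mixing constant (Theorem 6). For fixed accuracy and mixing constants the optimal cost is of order $T\log T$. Below this order no nontrivial total variation guarantee is possible, even on average over data generated by the model (Theorem 7). If only the time marginals have to be accurate, then $\log(T/\varepsilon)$ is replaced by $\log(1/\varepsilon)$ (Theorem 8). For a general rate of forgetting, the optimal cost per time step is the lag beyond which future observations may be ignored (Theorem 9). In particular, without forgetting the quadratic cost of the CPF is optimal already at a fixed accuracy.

Our main contribution is the lower bound. It covers algorithms that look ahead, backtrack, call the simulator at arbitrary states, or use common random numbers as in Jacob et al. (2020). The closest earlier bound that we know is due to Golowich et al. (2026). Without a mixing assumption, they show that particle filters with no look-ahead need $\Omega(\log T/\log\log T)$ particles, and they leave open the gap to their polynomial upper bounds. For all algorithms that access the transitions by simulation, we obtain the sharp number of calls per time step: order $T$ without mixing, and order $\log T$ under strong mixing. The second case is the delicate one, because the hard models must themselves forget exponentially fast.

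The proof draws on the hypercube method of Assouad (1983), the sequential information inequality of Wolfowitz (1947), broadcasting on trees (Evans et al., 2000), and the use of random names to confine an oracle algorithm to a tree (e.g. Childs et al., 2003). The matching algorithm combines fixed-lag and look-ahead ideas (Kitagawa and Sato, 2001; Olsson et al., 2008; Lin et al., 2013) with a modification of the sampler of Lee, Doucet and Łatuszyński (2014).

## 2. Notation and preliminaries

We write $x_{s:t}=(x_s,\ldots,x_t)$, $\operatorname{osc}f=\sup f-\inf f$ and $d_{\rm tv}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. A *sign* takes values in $\{-1,1\}$, and is *fair* if its mean is zero. A *$p$-coin* is a source of independent Bernoulli$(p)$ variables.

A *model* on a state space $\mathsf X$ consists of an initial law $M_1$, Markov kernels $M_2,\ldots,M_T$ and potentials $G_t:\mathsf X\to(0,\infty)$. Its smoothing distribution is
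$$
\pi_T(\mathrm dx_{1:T})=\frac1Z\,M_1(\mathrm dx_1)G_1(x_1)\prod_{t=2}^TM_t(x_{t-1},\mathrm dx_t)G_t(x_t).
$$
For an HMM with observations $o_{1:T}$ and observation densities $g_t$, we take $G_t(x)=g_t(o_t\mid x)$. The *look-ahead functions* are
$$
H_{u,u}=G_u,\qquad H_{t,u}=G_t\cdot M_{t+1}H_{t+1,u}\quad(t<u).
$$

**Assumption 1** (Bounded look-ahead). For a constant $\kappa>1$, we have $\sup H_{t,u}\le\kappa\inf H_{t,u}$ for all $1\le t\le u\le T$.

**Assumption 2** (Strong mixing). Each $M_t$ has a positive density with respect to a dominating measure, and $\sup_{x,y}M_t(x,y)\le\tau\inf_{x,y}M_t(x,y)$.

Assumption 1 is a two-sided version of the usual stability condition for the CPF. If Assumption 2 holds and $\sup G_t\le g\inf G_t$, then Assumption 1 holds with $\kappa=g\tau$. For fixed constants, the two assumptions together are therefore the standard strong mixing condition. We keep them separate in order to identify the dependence on $\tau$.

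**Assumption 3** (Forgetting). For a non-increasing function $\rho:\mathbb N\to(0,2\log\kappa]$,
$$\operatorname{osc}\log(H_{t,T}/H_{t,t+L})\le\rho(L)\qquad\text{whenever }L\ge1\text{ and }t+L\le T.$$

**Lemma 4.** Assumption 1 implies Assumption 3 with $\rho\equiv2\log\kappa$. Assumptions 1 and 2 imply it with $\rho(L)=2\log(\kappa)e^{-L/\tau}$.

*Proof.* Assumption 1 gives $\operatorname{osc}\log(H_{t,T}/H_{t,u})\le2\log\kappa$ for all $t\le u$. By the contraction theorem of Birkhoff (1957), a kernel $M$ as in Assumption 2 satisfies
$$\operatorname{osc}\log(Mf/Mg)\le\tfrac{\tau-1}{\tau+1}\operatorname{osc}\log(f/g)$$
for positive bounded $f,g$. Apply this $L$ times and use $(\tau-1)/(\tau+1)\le e^{-1/\tau}$. ∎

**Definition 5.** A *simulator* of a model is a family of measurable maps $F_t:\mathsf X\times[0,1)\to\mathsf X$ such that $F_t(x,U)\sim M_t(x,\cdot)$ for uniform $U$, where $F_1$ ignores $x$. A *call* evaluates $F_t(x,u)$ or $G_t(x)$.

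A *sampler* is a randomised algorithm that makes calls with adaptively chosen arguments and returns a point of $\mathsf X^T$. Its *cost* is the expected number of calls, and all other computation is free. Its *error* is the total variation distance between the law of its output and $\pi_T$.

For a class $\mathcal M$ of models, $\mathcal Q(\mathcal M,\varepsilon)$ is the infimum of the worst-case cost over samplers with worst-case error at most $\varepsilon$. Worst cases are taken over the models in $\mathcal M$ and their simulators. The sampler may depend on $\mathcal M$ and $\varepsilon$.

Because the sampler chooses the seed $u$, common random numbers are allowed. Below, $c$, $C$, $T_0$ and $\varepsilon_0$ are positive constants that depend only on $\kappa$ and may change between statements.

## 3. Optimal cost of smoothing

The results of this section are stated for $\mathsf X=[0,1]$ with Lebesgue measure. The upper bounds hold on any state space and are proved in Section 4. The lower bounds are proved in Section 5.

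**Theorem 6.** Let $\mathcal M$ be the class of models satisfying Assumptions 1 and 2. For all $\tau\ge\kappa$, $T\ge T_0$ and $\varepsilon\in(0,1/8]$,
$$
c\,T\Lambda\le\mathcal Q(\mathcal M,\varepsilon)\le C\,T\Lambda,\qquad\text{where}\qquad
\Lambda=\min\Big\{T,\ \tau\log\Big(e+\frac T{\tau\varepsilon}\Big)\Big\}.
$$

For fixed $\tau$ and $\varepsilon$ the cost is of order $T\log T$. It becomes quadratic when $\tau$ is comparable to $T$, or when $\varepsilon$ is exponentially small in $T/\tau$.

The logarithm is not caused by atypical observations. Say that an HMM belongs to $\mathcal M$ if its model does for every observation sequence. The *data-averaged* error and cost are the expectations of the error and cost over observations generated by the HMM. The sampler is given the observations and the observation densities.

**Theorem 7.** Fix any $\tau=\kappa>1$, and take worst cases over the HMMs in $\mathcal M$ and their simulators.

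1. If $T\ge T_0$ and $\varepsilon\in(0,1/8]$, a sampler with worst-case data-averaged error at most $\varepsilon$ has worst-case data-averaged cost at least $cT\min\{T,\log(T/\varepsilon)\}$.
2. If a sequence of samplers has worst-case data-averaged cost $o(T\log T)$ as $T\to\infty$, then its worst-case data-averaged error tends to one.

Often only the laws of individual states are of interest. Define the *marginal error* as the largest total variation distance between a time marginal of the output and the corresponding marginal of $\pi_T$. Let $\mathcal Q_{\rm marg}$ be the optimal cost for this notion of error.

**Theorem 8.** For the class $\mathcal M$ of Theorem 6 and all $\tau\ge\kappa$, $T\ge T_0$ and $\varepsilon\in(0,\varepsilon_0]$,
$$
c\,T\min\{T,\tau\log(1/\varepsilon)\}\le\mathcal Q_{\rm marg}(\mathcal M,\varepsilon)\le C\,T\min\{T,\tau\log(1/\varepsilon)\}.
$$

Our last result replaces strong mixing by an arbitrary rate of forgetting.

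**Theorem 9.** Let $\mathcal M_\rho$ be the class of models satisfying Assumptions 1 and 3, and put
$$
L_\rho(\varepsilon)=\min\big\{L\ge1:\ L=T\ \text{ or }\ \rho(L)\sqrt{T/L}\le\varepsilon\big\}.
$$
For all $\rho$, $T\ge1$ and $\varepsilon\in(0,1/8]$,
$$
c\,T\big(L_\rho(C\varepsilon)-1\big)\le\mathcal Q(\mathcal M_\rho,\varepsilon)\le C\,T\,L_\rho(\varepsilon).
$$

For $\rho(L)=2\log(\kappa)L^{-\alpha}$ with $\alpha\ge0$ and $T$ large, the optimal cost is thus of order
$$T\min\{T,(T/\varepsilon^2)^{1/(2\alpha+1)}\}.$$
The case $\alpha=0$ is Assumption 1 alone, and gives order $T^2$.

**Remark 10.** The hard models have known potentials, so the lower bounds count simulator calls alone. They are time-inhomogeneous and have finitely many states, $O(T^4/\varepsilon^3)$ in Theorem 6. The bounds do not exclude faster algorithms that exploit further structure, such as a small state space or smoothness in low dimension. They also do not apply to algorithms that evaluate transition densities. The constants have not been optimised.

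## 4. A look-ahead sampler

For $s<u$ and $x\in\mathsf X$, the *window model* $(s,u,x)$ has initial law $M_{s+1}(x,\cdot)$, kernels $M_{s+2:u}$ and potentials $G_{s+1:u}$. When $s=0$ its initial law is $M_1$. It inherits Assumption 1. Algorithm 1 samples windows of length $2L$ exactly and keeps the first half of each.

> **Algorithm 1.** LookAhead$(L)$
>
> 1. $s\gets0$.
> 2. While $s+2L<T$: apply Algorithm 2 to the window model $(s,s+2L,X_s)$, store the first $L$ states as $X_{s+1:s+L}$, and set $s\gets s+L$.
> 3. Apply Algorithm 2 to the window model $(s,T,X_s)$ to obtain $X_{s+1:T}$.
> 4. Output $X_{1:T}$.

Iterating the CPF to the required accuracy in each window would lose a logarithmic factor. We instead use regeneration at an artificial atom (Brockwell and Kadane, 2005; Lee, Doucet and Łatuszyński, 2014). The latter authors require a known lower bound on the probability of entering the atom, and this probability depends on the quality of estimated normalising constants. We replace that bound by an unknown probability for which a coin is available.

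We describe the construction for a model with horizon $T$. Take $N=\lceil\kappa^2T\rceil$ particles and multinomial resampling. A filter run returns a path $\xi$, selected by the final weights and ancestor tracing, together with
$$\hat Z=\prod_{t=1}^T\frac1N\sum_{i=1}^NG_t(X_t^{(i)}).$$
Let $\mathbb Q_*$ be the law of $(\xi,\hat Z)$ for the ordinary particle filter, and $\mathbb Q_x$ its law for the CPF with reference $x\in\mathsf X^T$.

Given $z>0$, define a kernel $P$ on $\mathsf X^T\cup\{*\}$ as follows. From $u$, draw $(\xi,\hat Z)\sim\mathbb Q_u$, move to $*$ with probability $z/(z+\hat Z)$, and otherwise move to $\xi$. Put
$$p(u)=P(u,\{*\}),\qquad r=p(*)/30.$$

> **Algorithm 2.** Exact
>
> 1. Run the particle filter and set $z\gets\hat Z$.
> 2. $U'\gets*$.
> 3. Set $U\gets U'$ and draw $U'\sim P(U,\cdot)$. Repeat this line until $U'=*$ and a toss of an $r/p(U)$-coin, made only when $U'=*$, shows heads.
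> 4. If $U=*$, return to line 2. Otherwise output $U$.

**Lemma 11.** Under Assumption 1, Algorithm 2 can be implemented with cost at most $CT^2$, and its output has law $\pi_T$.

The proof is in Appendix A.

**Theorem 12.** Under Assumptions 1 and 3, Algorithm 1 with $1\le L\le T$ has cost at most $CTL$ and error at most $\frac14\rho(L)\sqrt{T/L}$. It is exact if $L=T$.

*Proof.* There are at most $T/L+1$ windows, each of cost $O(L^2)$ by Lemma 11. The last window is drawn from the correct conditional law.

For any other window, let $\nu$ be the law of the retained segment given $X_{1:s}$, and let $\nu'$ be the corresponding conditional law under $\pi_T$. Then $\mathrm d\nu'/\mathrm d\nu\propto e^f$, where
$$f=\log(H_{s+L,T}/H_{s+L,s+2L})(x_{s+L}).$$
Hoeffding's lemma gives
$$
\mathrm{KL}(\nu\,\|\,\nu')=\log\nu(e^f)-\nu(f)\le\rho(L)^2/8.\tag{1}
$$
There are at most $T/L$ such windows. The chain rule for relative entropy and Pinsker's inequality give the claim. ∎

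The algorithm reads the observations at most $2L$ steps ahead and stores $O(L^2)$ states besides its output.

*Proof of the upper bounds in Theorems 6, 8 and 9.* For Theorem 9, take $L=L_\rho(\varepsilon)$. For the other two, use the exponential rate of Lemma 4, and let $D=1+\max\{0,\log(2\log\kappa)\}$.

For Theorem 6, put $R=e+T/(\tau\varepsilon)$ and $L=\min\{T,\lceil D\tau\log R\rceil\}$. If $L<T$, then $L\ge\tau$, $\rho(L)\le1/R$ and $\sqrt{T/L}\le T/\tau\le\varepsilon R$. So the error is at most $\varepsilon$.

For Theorem 8, take $\varepsilon\le1/8$ and $L=\min\{T,\lceil D\tau\log(1/\varepsilon)\rceil\}$. If $L<T$, then $L\ge\tau$ and $\rho(L)\le\varepsilon$. By (1), each segment has conditional error at most $\varepsilon/4$. The transition densities of $\pi_T$ are proportional to $M_t(x,y)H_{t,T}(y)$, so they satisfy a Doeblin condition with constant $1/\tau$. Over $L$ steps they contract total variation by at least one half. By induction the marginal error is at most $\varepsilon/2$ at the end of each retained segment, and hence at most $3\varepsilon/4$ at every time. ∎

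## 5. Lower bound for adaptive samplers

We split time into independent blocks of length about $L$. In each block, the next $L$ observations all have the same small influence $b$ on the first state, so their total influence is of order $bL$. If each call reveals evidence of size only $b$, then $n$ calls can shift the output by only about $b\sqrt n$, and a block requires order $L^2$ calls.

In a strongly mixing model, an influence $b$ at lag $k$ must come from a local effect that is exponentially larger in $k$. A sampler that could see this local effect would do much better. We therefore carry the effect by masked labels, and prove that adaptive calls cannot profitably unmask them.

### 5.1. Models with masked labels

Let $\gamma=\min\{1/2,(\log\kappa)/6\}$. The construction has parameters $a\in(0,1]$, integers $K\ge1$ and $1\le L<T$, and $\delta$, where
$$
B=a^{-L},\qquad0<\delta\le\gamma B^{-4},\qquad b=\delta/L,\qquad\beta_k=ba^{-k}\quad(1\le k\le L).\tag{2}
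$$
In particular $\sum_k\beta_k\le\delta B\le\gamma$.

There are $m=\lfloor T/(L+1)\rfloor\ge T/(4L)$ blocks. Block $j$ consists of the times $t_j+k$ for $k=0,\ldots,L$, where $t_j=(j-1)(L+1)+1$ is its *root*. It has a parameter $\theta_j\in\{-1,0,1\}^L$. We write $\mathbf 0$ and $\mathbf 1$ for the constant vectors.

A state is $x=(y,w,i)\in\{-1,1\}^2\times\{1,\ldots,K\}$, and we call $i$ its *name*. For each non-root time $t$ in a block and each name $i$, fix a *key* $\sigma_t(i)\in\{-1,1\}$. The *label* of a state is
$$
\ell_t(x)=w\ \text{ at a root},\qquad\ell_t(x)=w\,\sigma_t(i)\ \text{ at the other times of a block}.
$$
Set $G_t(x)=1+\gamma y$ for all $t$. At roots, and after the last block, $M_t(x,\cdot)$ is uniform. For $t=t_j+k$ with $1\le k\le L$ and $x'=(y',w',i')$, set
$$
M_t(x,x')=\frac1{4K}\big(1+a\,\ell_{t-1}(x)\ell_t(x')\big)\big(1+\theta_{j,k}\beta_k\,y'\ell_t(x')\big).\tag{3}
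$$
We regard this as a model on $[0,1]$ by assigning to each state an interval of length $1/(4K)$, on which the densities and potentials are constant.

**Lemma 13.** The following hold for all $\theta_{1:m}$ and all keys.

1. Assumption 1 holds. If $a<1$, Assumption 2 holds with $\tau=\sqrt\kappa\,(1+a)/(1-a)$. If $a=1$, Assumption 3 holds whenever $\rho(L)\ge3\delta$.
2. Under $\pi_T$ the root labels are independent, and the law of the $j$th depends only on $\theta_j$. Its mean is $0$ if $\theta_j=\mathbf0$, and is a number $\Delta\ge\gamma\delta/2$ if $\theta_j=\mathbf1$.

*Proof.* Under the kernels $M_t$, the blocks are independent. The labels $\ell_0,\ldots,\ell_L$ in a block form a Markov chain with $\ell_0$ fair and $\mathbb E[\ell_k\mid\ell_{k-1}]=a\ell_{k-1}$. Given the labels, the $y$-coordinates are independent. Averaging the potential at position $k\ge1$ over $y$ gives the factor $1+\gamma\theta_{j,k}\beta_k\ell_k$.

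Up to a multiplicative constant, $H_{t,u}/G_t$ is a conditional expectation of a product of such factors from one block. Since $\log\frac{1+s}{1-s}\le3s$ on $[0,1/2]$,
$$
\operatorname{osc}\log G_t\le3\gamma,\qquad\operatorname{osc}\log(H_{t,u}/G_t)\le3\gamma\delta B.
$$
The sum is at most $6\gamma\le\log\kappa$, which proves Assumption 1. The last factor in (3) varies by a ratio of at most $e^{3\gamma}\le\sqrt\kappa$, which proves Assumption 2. If $a=1$, then $B=1$. The ratio $H_{t,T}/H_{t,t+L'}$ is constant for $L'\ge L$. For $L'<L$ its logarithm has oscillation at most $6\gamma\delta\le3\delta\le\rho(L')$.

In part 2, only the bound on $\Delta$ needs an argument. We have
$$
\Delta=\frac{\mathbb E\big[\ell_0\prod_{k=1}^L(1+\gamma\beta_k\ell_k)\big]}{\mathbb E\big[\prod_{k=1}^L(1+\gamma\beta_k\ell_k)\big]}.
$$
Every product of labels has expectation zero or a power of $a$. Expanding the numerator and keeping the linear terms shows that it is at least $\gamma\sum_k\beta_ka^k=\gamma\delta$. The denominator is at most $e^{\gamma^2}\le2$. ∎

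We next simplify the sampler. A *reduced sampler* makes a bounded number of calls of the following form. It chooses a time $t=t_j+k$ with $1\le k\le L$, an input state $x$ for time $t-1$, and an output name $i'$. This name must be *fresh*: it has not occurred for time $t$ in the input or output of any earlier call. The sampler then receives a new draw $(y',w')$ with probabilities $K\,M_t(x,(y',w',i'))$.

**Lemma 14.** Suppose a sampler has error at most $\varepsilon$ and cost at most $\bar N$ for all the models above and all their simulators. For every integer $n\ge1$, there is a reduced sampler with cost at most $\bar N$ and error at most
$$\varepsilon'=\varepsilon+\bar N/n+n^2/K$$
for all these models. The same holds for marginal error, and for data-averaged error and cost when there are finitely many observation sequences.

The proof is in Appendix B.

### 5.2. Information about one block

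Now make the model random. Let the keys be independent fair signs. Independently, let $\theta_1,\ldots,\theta_m$ be i.i.d. with any law such that
$$
\mathbb P(\theta_j=\mathbf0)=1/2,\qquad\mathbb P(\theta_j=\mathbf1)=p>0.\tag{4}
$$
Fix a reduced sampler. Its *record* $\mathcal R$ consists of its internal randomness and all the answers it receives. Given the internal randomness, the probability of an answer sequence is a product of factors from (3), each involving the parameter and keys of one block. Consequently, the parameters and keys of different blocks are independent given $\mathcal R$.

Fix a block $j$. Let $\mathbb P_0$ and $\mathbb P_1$ denote conditioning on $\theta_j=\mathbf0$ and $\theta_j=\mathbf1$. Let $N_j$ be the number of calls in this block, and put $n_j=\mathbb E_0N_j$.

Let $\mathcal F_0$ be generated by the internal randomness, all keys, the parameters of the other blocks, and the randomness used to answer calls in the other blocks. Let $\mathcal F_r$ add the first $r$ answers in block $j$. Then $\{r\le N_j\}\in\mathcal F_{r-1}$, and $\mathcal R$ is $\mathcal F_{N_j}$-measurable.

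For the $r$th call in block $j$, let $k_r$ be its position in the block, $(y_r',w_r')$ its answer, and $\ell_r^{\rm in},\ell_r^{\rm out}$ its input and output labels. Define
$$
\phi_r=a^{-k_r}y_r'\ell_r^{\rm out}\ \text{ for }r\le N_j,\qquad\phi_r=0\ \text{ for }r>N_j.
$$
Under $\mathbb P_0$, the sign $y_r'$ is fair given $\mathcal F_{r-1}$ and $w_r'$. Hence $(\phi_r)$ is a martingale difference sequence bounded by $B$. By (3),
$$
\frac{\mathrm d\mathbb P_1}{\mathrm d\mathbb P_0}\Big|_{\mathcal F_r}=A_r:=\prod_{s\le r}(1+b\phi_s).
$$
The factor $B$ disappears from the linear term of $A_r$ when the keys are averaged out.

**Lemma 15.** If $V$ is $\mathcal R$-measurable and $|V|\le1$, then $\mathbb E_0\big[V\sum_r\phi_r\big]\le\sqrt{n_j}$.

*Proof.* Put $\xi_r=\ell_r^{\rm in}\ell_r^{\rm out}$. Under $\mathbb P_0$ and given $\mathcal R$, the law of the keys of block $j$ is proportional to $\prod_{r\le N_j}(1+a\xi_r)$.

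Call a key *free* if it does not belong to the output of any call. Because output names are fresh, the remaining keys can be recovered in the order of the calls from the free keys and $\xi_1,\xi_2,\ldots$, and this change of variables is a bijection. Therefore, given $\mathcal R$, the $\xi_r$ and the free keys are all independent. The former have mean $a$ and the latter are fair.

If the input of call $r$ has the time and name of the output of an earlier call $r'$, then $\ell_r^{\rm in}=\pm\ell_{r'}^{\rm out}$, with a sign determined by the observed $w$-coordinates. Follow these links backwards. There are two cases.

- They reach a root. Then $\ell_r^{\rm out}$ is an observed sign times a product of $k_r$ distinct variables $\xi_s$.
- They stop at an input with a free key. Then $\ell_r^{\rm out}$ contains an independent fair factor.

In both cases $\mathbb E_0[\ell_r^{\rm out}\mid\mathcal R]=a^{k_r}\chi_r$, where $\chi_r\in\{-1,0,1\}$ is determined before call $r$ is answered. Thus
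$$
\mathbb E_0\Big[\sum_r\phi_r\,\Big|\,\mathcal R\Big]=\sum_{r\le N_j}\chi_ry_r'.
$$
This is a sum of martingale differences with second moment at most $n_j$. The Cauchy–Schwarz inequality concludes the proof. ∎

The higher-order terms need separate treatment, since a sampler may occasionally make enough calls to learn some of the keys. We control them by stopping the likelihood ratio.

**Lemma 16.** If $V$ is $\mathcal R$-measurable and $|V|\le1$, then
$$
\mathbb E_1V-\mathbb E_0V\le2b\sqrt{n_j}+34\,b^2B^4n_j\le\delta\Big(\frac{2\sqrt{n_j}}L+\frac{17n_j}{L^2}\Big).
$$

*Proof.* Let $S$ be the minimum of $N_j$ and the first $r$ with $|A_r-1|>1/B$. Let $E=\{|A_S-1|>1/B\}$. We have $A_{r-1}\le2$ for $r\le S$, and $A_S\le4$ because $bB\le1$. Since
$$A_S-1=b\sum_{r\le S}A_{r-1}\phi_r,$$
orthogonality of the increments gives $\mathbb E_0(A_S-1)^2\le4b^2B^2n_j$. Hence
$$
\mathbb P_0(E)\le4b^2B^4n_j,\qquad\mathbb P_1(E)=\mathbb E_0[A_S\mathbf 1_E]\le4\,\mathbb P_0(E).\tag{5}
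$$
Outside $E$ we have $S=N_j$, so $V\mathbf 1_{E^c}$ is $\mathcal F_S$-measurable. Therefore
$$
\begin{aligned}
\mathbb E_1V-\mathbb E_0V&=\mathbb E_0[V(A_S-1)]+\mathbb E_1[V\mathbf 1_E]-\mathbb E_0[VA_S\mathbf 1_E]\\
&\le\mathbb E_0[V(A_S-1)]+32\,b^2B^4n_j.
\end{aligned}
$$
Now decompose
$$
\frac{A_S-1}b=\sum_{r\le N_j}\phi_r+\sum_{r\le S}(A_{r-1}-1)\phi_r-\sum_{S<r\le N_j}\phi_r,
$$
multiply by $V$ and take expectations under $\mathbb P_0$.

- The first sum contributes at most $\sqrt{n_j}$ by Lemma 15.
- The second has martingale increments bounded by one, so it also contributes at most $\sqrt{n_j}$.
- The third vanishes outside $E$ and has second moment at most $B^2n_j$. By (5) and Cauchy–Schwarz, it contributes at most $2bB^3n_j$.

This proves the first inequality. The second follows from $b=\delta/L$ and $\delta B^4\le1/2$. ∎

### 5.3. Combining the blocks

The error in one block may be far smaller than $\varepsilon$. The next lemma shows that these errors accumulate however the sampler divides its effort. We write
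$$
d=p\Delta,\qquad\text{so that}\qquad p\gamma\delta/2\le d\le1/2.
$$

**Lemma 17.** Suppose a reduced sampler has error at most $\varepsilon'$ and cost at most $\bar N$, both averaged over the random model. Put
$$q=\frac{8\bar N}{TL},\qquad\zeta=\frac4\gamma(\sqrt q+9q).$$

1. If $\varepsilon'\le1/4$ and $d\sqrt m\ge8\varepsilon'$, then $\bar N\ge2^{-15}\gamma^2TL$.
2. If $d\ge4\varepsilon'$, the same bound holds when $\varepsilon'$ bounds only the marginal error.
3. We have $\varepsilon'\ge1-4\zeta-20/(md^2)$.

*Proof.* Introduce signs $z_1,\ldots,z_m$ that, given $\theta_{1:m}$, are independent of each other and of everything else. Their conditional means are $1$ if $\theta_j=\mathbf1$, $-2p$ if $\theta_j=\mathbf0$, and $0$ otherwise. Put
$$\mu_j=\mathbb E[z_j\mid\mathcal R],\qquad\bar\mu=\frac1m\sum_j|\mu_j|.$$
With $V=\operatorname{sign}\mu_j$ we have $\mathbb E|\mu_j|=\mathbb E[z_jV]=p(\mathbb E_1V-\mathbb E_0V)$. By (4), $\sum_jn_j\le2\bar N$, so the average of $n_j/L^2$ over the blocks is at most $q$. Lemma 16 and Jensen's inequality give
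$$
\mathbb E\bar\mu\le p\delta(2\sqrt q+17q)\le\zeta d.\tag{6}
$$

Let $W_j$ be the $j$th root label of the sampler's output, and $W_j^*$ that of an exact draw from $\pi_T$. Put
$$\Sigma=\sum_jz_jW_j,\qquad\Sigma^*=\sum_jz_jW_j^*.$$
By Lemma 13, the terms of $\Sigma^*$ are i.i.d. signs with mean $d$. Given $\mathcal R$, the terms of $\Sigma$ are independent signs with means $\mu_jW_j$. In parts 1 and 3, the laws of $\Sigma$ and $\Sigma^*$ are within $\varepsilon'$ in total variation.

*Part 1.* Let
$$v=\min\Big\{\frac1{2\sqrt m},\frac1{md}\Big\},\qquad u=\arctan v,\qquad h=mdv=\min\{d\sqrt m/2,\,1\}.$$
We compare the expectations of $\sin(u\Sigma)$ and $\sin(u\Sigma^*)$. First,
$$\mathbb E[\sin(u\Sigma)\mid\mathcal R]=\operatorname{Im}\prod_j(\cos u+\mathrm i\,\mu_jW_j\sin u).$$
Each factor has modulus at most one, so the product differs from the real number $\cos^mu$ by at most $v\sum_j|\mu_j|$. By (6), $\mathbb E\sin(u\Sigma)\le\zeta h$.

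Next, $\mathbb E\sin(u\Sigma^*)=\operatorname{Im}(\cos u+\mathrm i\,d\sin u)^m$. This complex number has modulus at least $(1+v^2)^{-m/2}\ge7/8$. Its argument is $m\arctan(dv)$, which lies in $[\frac{47}{48}h,h]$ because $dv\le1/4$. Since $\sin s\ge5s/6$ on $[0,1]$, we obtain $\mathbb E\sin(u\Sigma^*)\ge2h/3$.

Thus $2h/3\le\zeta h+2\varepsilon'$. The hypotheses give $\varepsilon'\le h/4$, so $\zeta\ge1/6$. This forces $\sqrt q\ge\gamma/48$, which implies the stated bound.

*Part 2.* For every $j$ we have $\mathbb E|\mu_j|\ge\mathbb E[z_jW_j]\ge d-2\varepsilon'\ge d/2$. By (6), $\zeta\ge1/2$, and we conclude as in part 1.

*Part 3.* Chebyshev's inequality gives $\mathbb P(\Sigma^*<md/2)\le4/(md^2)$. Applying it conditionally on $\mathcal R$, and then using (6), gives
$$
\mathbb P(\Sigma\ge md/2)\le\mathbb P(\bar\mu>d/4)+\frac{16}{md^2}\le4\zeta+\frac{16}{md^2}.
$$
The claim follows by comparing the two probabilities. ∎

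### 5.4. Choice of the parameters

Except in Theorem 7(2), we may assume $\bar N\le T^2$, since otherwise there is nothing to prove. In Lemma 14 take
$$n=\lceil2T^2/\varepsilon\rceil,\qquad K=\lceil2n^2/\varepsilon\rceil,$$
so that $\varepsilon'\le2\varepsilon\le1/4$. Since $m\ge T/(4L)$, Lemma 17(1) gives $\bar N\ge2^{-15}\gamma^2TL$ whenever
$$
p\gamma\delta\sqrt{T/L}\ge64\,\varepsilon.\tag{7}
$$

*Proof of the lower bound in Theorem 6.* Choose $a$ so that $\sqrt\kappa\,(1+a)/(1-a)=\tau$, and take $\delta=\gamma a^{4L}$ and $p=1/2$. The models lie in $\mathcal M$ by Lemma 13. Since $\tau\ge\kappa$,
$$
4\log\frac1a\le\frac8{\tau/\sqrt\kappa-1}\le\frac\Gamma\tau,\qquad\text{where}\qquad\Gamma=\frac{8\kappa}{\sqrt\kappa-1}.
$$
Hence
$$
p\delta\ge\tfrac12\gamma\,e^{-\Gamma L/\tau}.\tag{8}
$$
Take $L=\lfloor c_0\Lambda\rfloor$ with $c_0=\min\{1/(4\Gamma),\,2^{-16}\gamma^4\}$. The function $\tau\mapsto\tau\log(e+T/(\tau\varepsilon))$ is increasing, so
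$$
\Lambda\ge\min\{T,\log(T/\varepsilon)\}\ge\log T.\tag{9}
$$
For $T\ge T_0$ we therefore have $1\le L<T$ and $L\ge c_0\Lambda/2$.

It remains to check (7). Put $\lambda=\Lambda/\tau$, so that $T/(\tau\varepsilon)\ge e^\lambda-e$. Then
$$
\frac T{\Lambda\varepsilon^2}\ge\max\Big\{1,\frac{e^\lambda-e}\lambda\Big\}\ge\frac{e^{\lambda/2}}4,
$$
where the last inequality follows by treating $\lambda\le2$ and $\lambda\ge2$ separately. With (8), this gives
$$
\frac{p\gamma\delta\sqrt{T/L}}\varepsilon\ge\frac{\gamma^2}{4\sqrt{c_0}}\,e^{(1/4-\Gamma c_0)\lambda}\ge64.\qquad∎
$$

*Proof of Theorem 7.* Take $a$ and $\delta$ as above, with $\tau=\kappa$. Consider the HMM with transitions (3) and observations $O_t\in\{-1,1\}$, where
$$g_t(o\mid x)=(1+\gamma oy)/2.$$
Replacing $y$ by $O_ty$ at time $t$ turns its smoothing problem into that of Section 5.1, with parameters $\tilde\theta_{j,k}=O_{t_j+k}\theta_{j,k}$. In particular the HMM belongs to $\mathcal M$.

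Draw the $\theta_j$ independently from the law $\nu$ that gives mass $1/2$ to $\mathbf0$ and mass $2^{-L-1}$ to each point of $\{-1,1\}^L$. Given $\theta_j$ and the keys, the $L$ non-root observations in block $j$ have probability $2^{-L}f(\tilde\theta_j)$, where
$$f(\theta)=\mathbb E\prod_{k=1}^L(1+\gamma\theta_k\beta_k\ell_k).$$
The other observations are independent fair signs. Since $\nu$ is invariant under sign changes, the variables $O_{1:T}$, $\tilde\theta_1,\ldots,\tilde\theta_m$ and the keys are independent, and $\tilde\theta_j$ has law $f\nu$. We have $f(\mathbf0)=1$, and $f(\mathbf1)\ge1$ by the expansion used in Lemma 13. So $f\nu$ satisfies (4) with $p\ge2^{-L-1}$.

Apply Lemma 14 and regard $O_{1:T}$ as part of the sampler's internal randomness. The resulting sampler is covered by Lemma 17, with $\bar N$ and $\varepsilon'$ obtained from the data-averaged cost and error. Inequality (8) now holds with $\Gamma$ replaced by $\Gamma+\kappa$. The preceding proof and (9) give part 1.

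For part 2, take
$$L=\Big\lfloor\frac{\kappa\log T}{4(\Gamma+\kappa)}\Big\rfloor,\qquad n=T^2,\qquad K=T^5.$$
Then $p\delta\ge\frac12\gamma T^{-1/4}$, so $md^2\to\infty$. If $\bar N=o(T\log T)$, then $\zeta\to0$ and $\varepsilon'-\varepsilon\to0$. Lemma 17(3) shows that $\varepsilon\to1$. ∎

*Proof of the lower bound in Theorem 8.* Take $a$, $p$, $c_0$ and $\delta=\gamma a^{4L}$ as for Theorem 6, now with
$$L=\lfloor c_0\min\{T,\tau\log(1/\varepsilon)\}\rfloor.$$
By (8), $d\ge\gamma^2\varepsilon^{1/4}/4$. For $T\ge T_0$ and $\varepsilon\le\varepsilon_0$, we have $1\le L<T$ and $d\ge8\varepsilon\ge4\varepsilon'$. Lemma 17(2) applies. ∎

*Proof of the lower bound in Theorem 9.* Let $c_1=\min\{1/3,\gamma/(2\log\kappa)\}$, take $C\ge128/(\gamma c_1)$, and put $L=L_\rho(C\varepsilon)-1$. We may assume $L\ge1$. Take $a=1$, $p=1/2$ and $\delta=c_1\rho(L)$. Then (2) holds, and the models lie in $\mathcal M_\rho$ by Lemma 13. The definition of $L_\rho$ gives $\rho(L)\sqrt{T/L}>C\varepsilon$, which implies (7). ∎

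## Appendix A. Exact sampling of a window

We use the notation of Section 4 and two published results. The extended target construction of Andrieu et al. (2010, Section 4) gives
$$
\int_{\hat z}\hat z\,\mathbb Q_*(\mathrm d\xi,\mathrm d\hat z)=Z\,\pi_T(\mathrm d\xi),\qquad
\int_x\pi_T(\mathrm dx)\,\mathbb Q_x(\mathrm d\xi,\mathrm d\hat z)=\frac{\hat z}Z\,\mathbb Q_*(\mathrm d\xi,\mathrm d\hat z).\tag{10}
$$
By Huber (2016, Theorem 1), a $2v$-coin can be simulated from a $v$-coin with unknown $v\le1/3$, using an expected number of tosses bounded by an absolute constant.

**Lemma 18.** Given a $p$-coin and an $r$-coin, with unknown $p>0$ and $r\le p/2$, an $r/p$-coin can be simulated with $O(1/p)$ expected tosses.

*Proof.* Choose one of the two coins uniformly and toss it, repeating until a head appears. This takes $2/(p+r)$ tosses on average. The head comes from the $r$-coin with probability $v=r/(p+r)\le1/3$, so Huber's algorithm gives a $2v$-coin. Now
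$$\frac rp=\frac v{1-v}=\sum_{k\ge1}2^{-k}(2v)^k.$$
Draw $k$ with probability $2^{-k}$, and report heads if $k$ tosses of the $2v$-coin all show heads. Wald's identity bounds the cost. ∎

**Lemma 19.** Under Assumption 1, $\mathbb Q_u(\hat Z)\le eZ$ for all $u\in\mathsf X^T\cup\{*\}$, and $\mathbb Q_*(1/\hat Z)\le e/Z$.

*Proof.* Let $\eta_t$ be the conditional law of a non-reference particle at time $t$ given the earlier particles. Put
$$
Y_t=\frac1N\sum_{i=1}^N\frac{H_{t,T}(X_t^{(i)})}{\eta_t(H_{t,T})}.
$$
We have $\eta_1(H_{1,T})=Z$ and
$$\eta_{t+1}(H_{t+1,T})=\frac{\sum_iH_{t,T}(X_t^{(i)})}{\sum_iG_t(X_t^{(i)})}.$$
The product therefore telescopes to $\prod_tY_t=\hat Z/Z$.

Each ratio averaged in $Y_t$ lies in $[1/\kappa,\kappa]$. Given the past, the non-reference ratios are independent with mean one. So $\mathbb E[Y_t\mid\text{past}]\le1+\kappa/N$ for both filters.

For the ordinary filter, $Y_t$ has conditional mean one and conditional variance at most $\kappa/N$. The identity $1/Y=2-Y+(Y-1)^2/Y$ then gives $\mathbb E[1/Y_t\mid\text{past}]\le1+\kappa^2/N$. Both claims follow from $N\ge\kappa^2T$. ∎

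*Proof of Lemma 11.* Condition on $z$, and let
$$\mu=\frac{z\delta_*+Z\pi_T}{z+Z},\qquad\mu_*=\mu(\{*\}).$$
If $u\sim\mu$, the second identity in (10) shows that $(\xi,\hat Z)$ has law $\frac{z+\hat z}{z+Z}\mathbb Q_*(\mathrm d\xi,\mathrm d\hat z)$. The first identity then gives $\mu P=\mu$.

By Jensen's inequality and Lemma 19,
$$
p(u)\ge\frac z{z+eZ}\ge\frac{\mu_*}e\quad\text{for all }u,\qquad p(*)\le\min\{1,ez/Z\}\le2e\mu_*.
$$
Since $4e^2<30$, it follows that
$$\frac{\mu_*}{30e}\le r\le\frac{p(u)}2\qquad\text{for all }u,$$
whatever the value of $z$. A toss of a $p(u)$-coin or an $r$-coin needs one filter run, so Lemma 18 implements the coin in line 3. That coin is needed with probability $p(U)$. Each repetition of line 3 therefore uses $O(1)$ filter runs in conditional expectation.

Each repetition is the last with probability exactly $r$, regardless of $U$. Write $P=r\delta_*+(1-r)P'$. The value of $U$ on reaching line 4 has law
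$$\sum_{k\ge0}r(1-r)^k\,\delta_*(P')^k.$$
Iterating $\mu=r\delta_*+(1-r)\mu P'$ shows that this law is $\mu$. Rejecting $*$ leaves $\pi_T$.

Given $z$, the expected number of filter runs is at most a constant times
$$
\frac1{\mu_*(1-\mu_*)}=2+\frac zZ+\frac Zz.
$$
By (10) and Lemma 19, this has expectation at most $3+e$. Each run makes $O(NT)=O(\kappa^2T^2)$ calls. ∎

## Appendix B. Reduction of a general sampler

*Proof of Lemma 14.* We modify the sampler in four steps.

*Finite state space.* A simulator of the finite model gives a simulator of its version on $[0,1]$. Split the seed into two independent uniform variables by taking alternate binary digits. Use the first to simulate the next interval and the second to choose the position within it. Reporting the intervals that contain the output gives a sampler for the finite models, with no greater error or cost. The potentials are known and need no calls.

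*Bounded number of calls.* Stop with a fixed output if an $(n+1)$th call is requested. By Markov's inequality, this adds at most $\bar N/n$ to the error.

*Independent answers.* Let $\Psi_t(x,\cdot)$ be a quantile function of $M_t(x,\cdot)$. For an integer $J$, let $\Pi_{t,x}$ rearrange the $J$ equal subintervals of $[0,1)$ by a uniform random permutation. Choose these permutations independently for each $(t,x)$, with a single permutation for $t=1$. Every realisation of
$$F_t(x,u)=\Psi_t(x,\Pi_{t,x}(u))$$
is a simulator, so the bounds on error and cost hold on average over the permutations.

At any finite collection of distinct arguments, the values $\Pi_{t,x}(u)$ converge in law to independent uniform variables as $J\to\infty$. Since the $\Psi_t(x,\cdot)$ are step functions, the answers converge in law to independent draws from the kernels. Given the sampler's internal randomness, there are only finitely many answer sequences, and the probability of each converges.

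By bounded convergence, the joint law of the output and the number of calls converges to that obtained by answering each new call with an independent draw. The bounds on error and cost pass to this limit. The sampler can answer repeated calls, and calls with uniform transition law, by itself.

*Fresh names.* In (3), the output name is uniform and independent of the past and of the model. The sampler may therefore draw it itself, and request $(y',w')$ conditionally on it. If the name is not fresh, stop with a fixed output instead. At most $n$ names have occurred for any one time, so the total probability of stopping in this way is at most $n^2/K$.

The result is a reduced sampler with the stated error and cost. Each step applies equally to each time marginal, and to an average over finitely many observation sequences. ∎
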